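# Least trimmed squares with data-dependent trimming: a short proof of first-order equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Čížek (2010) stated that the reweighted least trimmed squares estimator, whose amount of trimming is chosen from the data, is first-order equivalent to least trimmed squares with fixed trimming, up to a shift of order $n^{-1/2}$ in the intercept under asymmetry. We give a short proof, based on two exact estimating equations, for stationary absolutely regular data with unimodal errors that are independent of the regressors or conditionally symmetric. Except for the intercept under asymmetry, the trimming proportion may converge at any rate. The original statement needs two repairs. For errors that depend on the regressors, we add identification, conditional-density and moment conditions, and show that identification does not follow from the original assumptions. For unbounded asymmetric errors and a vanishing trimmed fraction, the bound on the intercept can fail, and we replace it by an expansion.

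*Keywords:* adaptive trimming, asymptotic normality, least trimmed squares

*JEL codes:* C13, C21

# 1. Introduction

Protection against outliers usually costs precision. The least trimmed squares (LTS) estimator of Rousseeuw (1985) minimizes the sum of the $h$ smallest of $n$ squared residuals, and the values of $h$ that make it most robust also make it inefficient on clean data. A least squares (LS) step on the apparently regular observations helps, but inherits the convergence rate of the initial fit (He and Portnoy, 1992). Building on the adaptive cut-off of Gervini and Yohai (2002), Čížek (2010, 2013) proposed to take from the initial fit only the number $\hat h_n$ of regular observations and to run LTS with it. This is the reweighted LTS (RLTS) estimator.

The main result of Čížek (2010), his Theorem 4, compares RLTS with LTS based on $h=[\lambda n]$. It states that $\hat h_n/n-\lambda=O_p(n^{-1/2})$, with $\lambda\in[1/2,1]$, implies

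$$\sqrt n\big(\hat\beta_n^{(RLTS)}-\hat\beta_n^{(LTS)}\big)=(K\,O_p(1),0,\dots,0)^\top+o_p(1),\tag{1}$$

where $K=0$ for symmetric errors and $K=1$ otherwise. RLTS then inherits the normal limit of his Theorem 3, apart from the intercept when $K=1$. The proof works with order statistics of residuals. It imports an asymptotic linearity theorem and several further results from Čížek (2006, 2008, 2009), introduces centring constants that depend on $n$, and ends with a law of large numbers for mixingales. All our comments refer to the 2010 text.

The proof given here needs none of these ingredients. We treat the cut-off as a parameter, so that the estimator solves two exact equations and $\hat h_n$ appears in only one of them. For symmetric errors, the other equation is unbiased at the true coefficients *for every cut-off*. Its expectation is therefore a matrix times the estimation error, and the cut-off affects only that matrix. Consistency of the cut-off is thus enough. After centring the regressors, the same holds for the slopes under asymmetry. One calculation covers LTS and RLTS, including $\lambda=1$. Beyond textbook facts, we use only the uniform central limit theorem of Arcones and Yu (1994), which the original proof also uses, and a theorem of Ibragimov (1956) on unimodality.

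The original statements cannot be proved exactly as printed, because parts of them are false (Section 5). We prove the following.

- For errors independent of the regressors, (1) holds under weaker assumptions than the original ones. The one exception is the intercept when $\lambda=1$ and the errors are asymmetric and unbounded, where (1) can fail.
- For conditionally symmetric errors that depend on the regressors, (1) holds under the additional Assumption B3. This assumption is satisfied if the original conditions on the error density are imposed conditionally on the regressors and, when $\lambda=1$, the LS score has the same number of moments as the data.
- The rate condition on $\hat h_n/n$ is needed only for the intercept under asymmetry.

Several ideas come from earlier work. The closest in method is Cator and Lopuhaä (2012), who study the minimum covariance determinant estimator with fixed coverage through fractional trimming functions and estimating equations that include the radius. Johansen and Nielsen (2016) use empirical processes with varying cut-offs for the Forward Search. Removing a nuisance parameter by orthogonality and equicontinuity is a standard device (Andrews, 1994), and the insensitivity of robust slope estimates to asymmetry is discussed by Carroll and Welsh (1988). LTS with fixed trimming is studied by Víšek (2006) and, through empirical processes for independent data, by Zuo (2022).

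Section 2 fixes the notation. Section 3 gives the estimating equations and the identification result, and Section 4 gives the limit theorems. Section 5 contains the counterexamples. The proofs are in the Appendix.

# 2. Least trimmed squares and data-dependent trimming

Consider the model $y_i=x_i^\top\beta^0+\varepsilon_i$, where $x_i=(1,z_i^\top)^\top\in\mathbb R^p$. Let $r_{[i]}^2(\beta)$ be the ordered squared residuals, and let $\hat\beta_n(h)$ be any measurable minimizer of $\sum_{i\le h}r_{[i]}^2(\beta)$ over $\mathbb R^p$. For $\lambda\in[1/2,1]$ and a random $\hat h_n\in\{1,\dots,n\}$, put

$$\hat\beta_n^{(LTS)}=\hat\beta_n([\lambda n]),\qquad \hat\beta_n^{(RLTS)}=\hat\beta_n(\hat h_n).$$

Throughout, the pairs $(x_i,\varepsilon_i)$ are distributed as $(x,\varepsilon)$ and have finite second moments. The error $\varepsilon$ has mean zero and a continuous unimodal density, and at least one of the following holds:

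**(IND)** $\varepsilon$ is independent of $x$.

**(SYM)** Given $x$, $\varepsilon$ has a density symmetric about zero.

For $\lambda<1$, let $(\mu,q)$ solve

$$P(|\varepsilon-\mu|\le q)=\lambda,\qquad \mathrm E\big[(\varepsilon-\mu)\mathbf 1\{|\varepsilon-\mu|\le q\}\big]=0,\tag{2}$$

with $\mu=0$ under (SYM). A solution exists by the intermediate value theorem: the first equation determines $q$ continuously in $\mu$, and the second expectation lies within $\mathrm E|\varepsilon|$ of $-\lambda\mu$. For $\lambda=1$, set $\mu=0$ and $q=\infty$.

Define $\beta^*=\beta^0+(\mu,0,\dots,0)^\top$, $e=\varepsilon-\mu$ and $I_0=\mathbf 1\{|e|\le q\}$. Let $f$ and $f(\cdot|x)$ be the marginal and conditional densities of $e$, and put

$$H=\mathrm E\big[xx^\top\{I_0-qf(q|x)-qf(-q|x)\}\big],$$

where the density terms are omitted if $\lambda=1$. This is the matrix $Q_s(\lambda)+J_s(\lambda)$ of Čížek (2010).

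For $\lambda<1$, write $f_\pm=f(\pm q)$. Then $f_++f_->0$, because $\{f>0\}$ is an interval that meets both $[-q,q]$ and its complement. Under (IND), $H=\kappa\,\mathrm E xx^\top$, where $\kappa=\lambda-q(f_++f_-)$ if $\lambda<1$ and $\kappa=1$ if $\lambda=1$.

Finally, $P$ is the law of $(x,e)$, $P_n$ is the empirical measure, and $\mathbb G_n=\sqrt n(P_n-P)$. Estimated parameters are held fixed when integrating with respect to $P$. The residual at $\beta^*+b$ is $r_b=e-x^\top b$.

# 3. Fundamental properties

An LTS fit is the LS fit to the observations it retains (see, e.g., Rousseeuw and Van Driessen, 2006). Dependent data may contain ties, so we express this fact through the weights

$$I_\theta=\mathbf 1\{|r_b|<s\}+\tau\mathbf 1\{|r_b|=s\},\qquad\theta=(b,s,\tau)\in\mathbb R^p\times[0,\infty]\times[0,1].$$

**Lemma 1.** *Let $\hat b=\hat\beta_n(h)-\beta^*$, and let $\hat s$ be the $h$th smallest absolute residual at $\hat\beta_n(h)$. There is a $\hat\tau\in[0,1]$ such that $\hat\theta=(\hat b,\hat s,\hat\tau)$ and $\hat I=I_{\hat\theta}$ satisfy*

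$$P_n[x\,r_{\hat b}\hat I]=0,\qquad P_n\hat I=h/n.\tag{3}$$

The lemma holds for every sample, so $h$ may depend on the data in any way.

Next, let $G_b$ be the distribution function of $r_b^2$. The population criterion with coverage $\nu$ is

$$S_\nu(b)=\int_0^\infty\{\nu-G_b(v)\}_+\,dv.$$

For $0<\nu\le1$, it equals $\int_0^\nu G_b^{-1}$, the smallest integral of $r_b^2$ over an event of probability $\nu$.

**Lemma 2.** *Let $H$ be nonsingular. Then $b=0$ is the only minimizer of $S_\lambda$ in each of the following cases:*

1. *$\lambda=1$;*
2. *(IND) holds, in which case also $\kappa>0$;*
3. *(SYM) holds and $f(\cdot|x)$ is almost surely continuous and unimodal with a single mode.*

# 4. Asymptotic properties

## 4.1 Assumptions

In addition to the setting of Section 2, we impose the following.

**Assumption B**

**B1** The sequence $(x_i,\varepsilon_i)$ is strictly stationary with finite $m$th moments, $m>2$, and its $\beta$-mixing coefficients satisfy $k^{m/(m-2)}(\log k)^{2(m-1)/(m-2)}\omega_k\to0$. For independent observations, $m=2$ is allowed.

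**B2** The matrix $H$ is nonsingular.

**B3** If (IND) does not hold, then:

- **(a)** the function $t\mapsto tf(t|x)$ is almost surely continuous, vanishes at $\pm\infty$, and is bounded in absolute value by some $M(x)$ with $\mathrm E[\|x\|^2M(x)]<\infty$;
- **(b)** $b=0$ is the only minimizer of $S_\lambda$;
- **(c)** if $\lambda=1$, then $\mathrm E\|xe\|^m<\infty$.

The setting of Section 2, B1 and B2 are contained in the hypotheses of Čížek's Theorems 3 and 4. We do not use his Assumptions A3 and A4, nor differentiability of $f$. For $\lambda<1$, A4 has to be read on bounded parameter sets: its lower bound on the density of the squared residual always fails as the intercept tends to infinity.

Assumption B3 is not in his list, and its three parts have different reasons.

- Some continuity, as in (a), is needed to define $H$, which evaluates a conditional density at two points. For $\lambda<1$, (a) is needed only near $\pm q$; see the remark at the end of Appendix B.
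- Condition (b) is used in the original proofs of both theorems, but it does not follow from their hypotheses (Section 5.2).
- Without (c), the asserted asymptotic variance can be infinite. An example is $\varepsilon=(1+|z|)\eta$ with independent $z\sim t_4$ and $\eta\sim N(0,1)$.

If $f(\cdot|x)$ is symmetric, continuous and strictly unimodal, then (a) holds with $M=1/2$ and (b) holds by Lemma 2. Under (IND), all three properties are automatic. Here we use that $tf(t)\to0$ as $|t|\to\infty$ for every unimodal density.

## 4.2 Asymptotic normality and equivalence

The first theorem covers both estimators, since $\hat h_n=[\lambda n]$ is allowed. Let $\hat b$ and $\hat I$ be given by Lemma 1 with $h=\hat h_n$, and put

$$\Lambda_n=\sqrt n(\hat h_n/n-\lambda),\qquad R_n=\sqrt n\,P_n[e(1-\hat I)].$$

Thus $R_n$ is $n^{-1/2}$ times the sum of the trimmed errors. Under (IND) with $\lambda<1$, also put

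$$c=q\,\frac{f_+-f_-}{f_++f_-},\qquad\kappa_1=\kappa+c(f_+-f_-)\ge\kappa.$$

**Theorem 3.** *Let Assumption B hold and let $\hat h_n/n\to\lambda$ in probability. Then $\hat b\to0$ in probability, and:*

1. *The expansion*
$$\sqrt n\,\hat b=H^{-1}\mathbb G_n[xeI_0]+o_p(1)\tag{4}$$
*holds in all coordinates under (SYM), and in the slope coordinates under (IND).*

2. *Under (IND), if $\Lambda_n=O_p(1)$, then $\hat a=(\mathrm Ex)^\top\hat b$ satisfies*
$$\sqrt n\,\hat a=\begin{cases}\kappa_1^{-1}\{\mathbb G_n[(e-c)I_0]+c\Lambda_n\}+o_p(1),&\lambda<1,\\[2pt]\mathbb G_ne-R_n+o_p(1),&\lambda=1.\end{cases}\tag{5}$$

The coordinates covered by (4) are therefore asymptotically normal. Their covariance matrix is the corresponding block of $H^{-1}\Sigma H^{-1}$, where $\Sigma=\lim_n\operatorname{var}\mathbb G_n[xeI_0]$, in agreement with Čížek's Theorem 3. By (5), the whole LTS vector is asymptotically normal under (IND) as well. For $\lambda<1$, however, his covariance formula corresponds to $c=0$, so its intercept entries omit the effect of the estimated cut-off when $f_+\ne f_-$.

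The main result follows by subtraction.

**Theorem 4.** *Let Assumption B hold, let $\hat h_n/n\to\lambda$ in probability, and put $D_n=\sqrt n(\hat\beta_n^{(RLTS)}-\hat\beta_n^{(LTS)})$.*

1. *Under (SYM), $D_n=o_p(1)$.*
2. *Under (IND), the slope coordinates of $D_n$ are $o_p(1)$. If also $\Lambda_n=O_p(1)$, the first coordinate equals $c\Lambda_n/\kappa_1+o_p(1)$ for $\lambda<1$ and $-R_n+o_p(1)$ for $\lambda=1$.*

*In particular, if $\Lambda_n=O_p(1)$, then (1) holds whenever the errors are symmetric, or $\lambda<1$, or the errors are bounded. In the remaining case, (1) holds if and only if $R_n=O_p(1)$.*

# 5. Counterexamples

Both examples use independent observations.

## 5.1 Behavior of the intercept under vanishing trimming

Let $p=1$, $\lambda=1$ and $\hat h_n=n-\lceil\sqrt n\rceil$. Let the errors have the centred Gumbel distribution function $\exp\{-\exp(-t-t_0)\}$, where $t_0$ is Euler's constant. Assumption B and all hypotheses of Čížek's Theorem 4 hold.

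With probability tending to one, $|\hat b|<1$ and every error exceeds $-\frac14\log n$. Moreover, more than $\lceil\sqrt n\rceil$ errors exceed $\frac13\log n$, since their number is binomial with mean of order $n^{2/3}$. For large $n$, every trimmed error then exceeds $\frac13\log n$, so $R_n\ge\frac13\log n$. By Theorem 4, $D_n\to-\infty$ in probability, and (1) fails.

## 5.2 Behavior under heteroscedasticity

Let $\lambda<1$, $\varepsilon\sim N(0,1)$, and let $z\in\{0,1\}$ satisfy $P(z=1|\varepsilon)=\pi(\varepsilon)$. Here $0\le\pi\le1/2$ is smooth, even, not identically zero, and supported in $\{q-\eta<|t|<q\}$ for a small $\eta>0$. Put $\delta=P(z=1)$.

The conditional densities are symmetric and smooth, and

$$H=\begin{pmatrix}\lambda-2qf(q)&\delta\\ \delta&\delta\end{pmatrix}$$

is positive definite for small $\eta$. Čížek's Assumptions A1 and A2 hold, and A4 holds on bounded sets. His rank condition A3 holds because every interval of probability $\lambda$ contains $(-q,0)$ or $(0,q)$.

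Take $b=(0,q)^\top$. In the event $\{|\varepsilon|\le q\}$, replace the part $\{z=1,\varepsilon<0\}$ by an event $\{q<|\varepsilon|\le q'\}$ of the same probability $\delta/2$. Integrating $r_b^2$ over the resulting event gives

$$S_\lambda(b)-S_\lambda(0)\le\delta\{(\eta^2+q'^2)/2-(q-\eta)^2\}.$$

As $\eta\to0$, we have $q'\to q$, so the right side is eventually negative and B3(b) fails.

LTS is then inconsistent for $\beta^0$. Indeed, (6) below gives $S_{\nu_n}(\hat b)\le S_\lambda(b)+o_p(1)$ with $\nu_n\to\lambda$ in probability. Consistency and Fatou's lemma would give $S_{\nu_n}(\hat b)\ge S_\lambda(0)-o_p(1)$, a contradiction.

# 6. Conclusion

Under Assumption B, a consistent data-dependent trimming proportion has no first-order effect on the slopes, and none on the intercept when the errors are symmetric. The reason is that the relevant normal equations are unbiased at every cut-off. The intercept equation under asymmetry lacks this property, and (5) gives the resulting effect.

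# Appendix

## A. Proofs of the fundamental properties

*Proof of Lemma 1:* Let $A$ be any set of $h$ indices with the smallest absolute residuals at $\hat b$. The function $b\mapsto\sum_{i\in A}(e_i-x_i^\top b)^2$ is at least the LTS criterion everywhere and equals it at $\hat b$. It is therefore minimized at $\hat b$, which gives $\sum_{i\in A}x_i(e_i-x_i^\top\hat b)=0$. Average this identity and $|A|=h$ over all such sets $A$. Observations below the cut-off receive weight one, those above it weight zero, and those on it a common weight $\hat\tau$. □

*Proof of Lemma 2:* Since $H$ is nonsingular, $P(x^\top b\ne0)>0$ for every $b\ne0$. Case 1 follows from $S_1(b)=\mathrm Ee^2+\mathrm E(x^\top b)^2$.

Let $\lambda<1$ and $L(u|x)=\mathrm E[\{q^2-(e-u)^2\}_+\,|\,x]$. Then

$$S_\lambda(b)\ge\int_0^{q^2}\{\lambda-G_b(v)\}\,dv=\lambda q^2-\mathrm E\,L(x^\top b|x),$$

with equality at $b=0$. (This is one side of the variational formula of Rockafellar and Uryasev, 2000.) It thus suffices to show that $L(u|x)<L(0|x)$ for $u\ne0$.

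In case 2, $L$ is the convolution of $f$ with the log-concave function $(q^2-t^2)_+$. The convolution of a unimodal density with a log-concave density is unimodal (Ibragimov, 1956), so $L$ is unimodal. Further,

$$L'(u)=2\int_{u-q}^{u+q}(t-u)f(t)\,dt.$$

Hence $L'(0)=0$ by (2), and $L''(0)=-2\kappa\ne0$. A unimodal function has no strict local minimum, and a strict local maximizer is its only global maximizer. So $\kappa>0$ and the claim follows.

In case 3, write $L(u|x)=\int_0^{q^2}P(|e-u|\le\sqrt v\,|\,x)\,dv$. By symmetry and unimodality, the integrand is largest at $u=0$. For $u\ne0$ it is strictly smaller for small $v$, because $f(u|x)<f(0|x)$. □

## B. Proofs of the asymptotic properties

We use the following general theorem of Arcones and Yu (1994). For independent observations with $m=2$, see van der Vaart and Wellner (1996, Sections 2.5 and 2.6).

**Uniform central limit theorem (UCLT).** *Under B1, let $\mathcal F$ be a measurable VC-subgraph class with an envelope in $L^m(P)$. Then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process whose paths are uniformly continuous in the $L^m(P)$ norm.*

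It has two consequences. First, $\sup_{\mathcal F}|P_n-P|=o_p(1)$. Second, $\mathbb G_n\hat\varphi=\mathbb G_n\varphi+o_p(1)$ whenever $\hat\varphi,\varphi\in\mathcal F$ and $\|\hat\varphi-\varphi\|_{L^m(P)}=o_p(1)$.

We apply it coordinatewise to products of $I_\theta$ with polynomials of degree at most two in $(x,e)$. Their subgraphs are Boolean combinations of a fixed number of polynomial inequalities of degree at most two, so these classes are VC-subgraph (van der Vaart and Wellner, 1996, Section 2.6). They are measurable because they have a Borel parametrization by a Euclidean set.

**Lemma 5.** *Under the assumptions of Theorem 3, $\hat b\to0$ and $G_0(\hat s^2)\to\lambda$ in probability.*

*Proof:* Let $G_{n,b}$ be the empirical version of $G_b$. By the UCLT, $\Delta_n=\sup_{b,v}|G_{n,b}(v)-G_b(v)|=o_p(1)$. For all $h$ and $b$,

$$S_{h/n-\Delta_n}(b)\le\frac1n\sum_{i\le h}r^2_{[i]}(\beta^*+b)=\int_0^\infty\Big\{\frac hn-G_{n,b}(v)\Big\}_+dv\le S_{h/n+\Delta_n}(b).\tag{6}$$

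At $h=\hat h_n$ and $b=0$, the sample criterion is at most $S_\lambda(0)+o_p(1)$. This follows from (6) if $\lambda<1$, and from the bound $P_ne^2$ and the ergodic theorem if $\lambda=1$. Hence

$$S_{\nu_n}(\hat b)\le S_\lambda(0)+o_p(1),\qquad\nu_n=\hat h_n/n-\Delta_n=\lambda+o_p(1).$$

By passing to almost surely convergent subsequences, it suffices to prove a deterministic claim: if $\nu_k\to\lambda$ and $\limsup S_{\nu_k}(b_k)\le S_\lambda(0)$, then $b_k\to0$.

Suppose that a subsequence of $b_k$ stays away from zero. Among its subsequences, choose one for which the linear space

$$V=\{x\in\mathbb R^p:x^\top b_k\text{ converges in }\mathbb R\}$$

has the largest dimension. Then $|x^\top b_k|\to\infty$ for $x\notin V$, since otherwise a further subsequence would enlarge $V$.

There is a $b\ne0$ with $x^\top b_k\to x^\top b$ on $V$. If $V=\mathbb R^p$, it is the limit of $b_k$; otherwise we are free to add a vector orthogonal to $V$. Thus $\liminf r_{b_k}^2\ge r_b^2$ everywhere. Two applications of Fatou's lemma give $\limsup G_{b_k}\le G_b$ and then

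$$S_\lambda(b)\le\liminf S_{\nu_k}(b_k)\le S_\lambda(0).$$

This contradicts Lemma 2 or B3(b), so $\hat b\to0$ in probability.

Finally, (3) and the UCLT give $G_{\hat b}(\hat s^2)=P\hat I=\lambda+o_p(1)$. As $b\to0$, $G_b\to G_0$ uniformly, because $G_0$ is continuous. □

*Proof of Theorem 3:* Write $\theta\to\theta_0$ to mean that $b\to0$ and $G_0(s^2)\to\lambda$. By Lemma 5, $\hat\theta\to\theta_0$ in probability. For $\lambda<1$, the condition on $s$ says that $s\to q$, because $f_++f_->0$. For $\lambda=1$, it says that $\liminf s\ge\operatorname{ess\,sup}|e|$. In both cases $I_\theta\to I_0$ almost surely.

**Part 1.** Decompose $x^\top b=a+w^\top\gamma$ as follows.

- Under (SYM), take $a=0$, $w=x$ and $\gamma=b$.
- Under (IND), take $a=(\mathrm Ex)^\top b$, $w=z-\mathrm Ez$, and let $\gamma$ be the slope part of $b$.

Put $\varphi_\theta=w\,r_bI_\theta$ and $\varphi_0=weI_0$. Since $w$ is a linear function of $x$, (3) gives

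$$0=\sqrt n\,P\varphi_{\hat\theta}+\mathbb G_n\varphi_{\hat\theta}.\tag{7}$$

*The first term of (7).* Let $u=w^\top\gamma$ and $g(t)=tf(t+a|x)$. Then

$$\mathrm E[r_bI_\theta|x]=\int_{u-s}^{u+s}g(t)\,dt-u\,\mathrm E[I_\theta|x].$$

The key fact is that, for every cut-off $s$,

$$\mathrm E\Big[w\int_{-s}^sg(t)\,dt\Big]=0.$$

Under (SYM), this holds because $g$ is odd. Under (IND), the integral is nonrandom and $\mathrm Ew=0$. Subtracting this zero term gives the exact factorization

$$P\varphi_\theta=-H_\theta\gamma,\qquad H_\theta=\mathrm E\Big[ww^\top\Big\{I_\theta-\int_0^1\big(g(\alpha u+s)-g(\alpha u-s)\big)\,d\alpha\Big\}\Big].\tag{8}$$

We have $|g|\le M(x)$ under B3(a), and $|g|\le\sup_t|tf(t)|+|a|\sup f$ under (IND).

Let $\theta\to\theta_0$. If $\lambda<1$, the inner integral in (8) tends to $qf(q|x)+qf(-q|x)$. If $\lambda=1$, it tends to zero, because the continuous function $tf(t|x)$ vanishes at infinity and for $|t|\ge\operatorname{ess\,sup}|e|$. By dominated convergence, $H_\theta\to H_w$, where $H_w=H$ under (SYM) and $H_w=\kappa\operatorname{var}z$ under (IND). Both matrices are nonsingular by B2.

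*The second term of (7).* If $\lambda<1$, the class $\{\varphi_\theta:s\le q+1\}$ has envelope $(q+1)\|w\|\in L^m$. By dominated convergence, $\varphi_\theta\to\varphi_0$ in $L^m$. The UCLT gives $\mathbb G_n\varphi_{\hat\theta}=\mathbb G_n\varphi_0+o_p(1)$.

If $\lambda=1$, write $\varphi_\theta=w(e-a)I_\theta-ww^\top I_\theta\gamma$. The same argument applies to the first summand, which for $|a|\le1$ has envelope $\|w\|(|e|+1)$. This lies in $L^m$ by independence or by B3(c).

For the second summand, note that for every integrable $Y\ge0$ and every $N>0$,

$$P_n[Y(1-\hat I)]\le N(1-\hat h_n/n)+P_n[Y\mathbf 1\{Y>N\}].$$

Letting $n\to\infty$ and then $N\to\infty$ gives

$$P_n[Y(1-\hat I)]=o_p(1).\tag{9}$$

By (9) and the ergodic theorem, $P_n[ww^\top\hat I]\to\mathrm Eww^\top$ in probability. By dominated convergence, $P[ww^\top\hat I]$ has the same limit. Hence, for every $\lambda$,

$$\mathbb G_n\varphi_{\hat\theta}=\mathbb G_n\varphi_0+o_p(1)+o_p(1)\sqrt n\,\hat\gamma.\tag{10}$$

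Substituting (8) and (10) into (7) yields

$$\{H_w+o_p(1)\}\sqrt n\,\hat\gamma=\mathbb G_n\varphi_0+o_p(1).$$

Since $\mathbb G_n\varphi_0=O_p(1)$, we obtain $\sqrt n\,\hat\gamma=H_w^{-1}\mathbb G_n\varphi_0+o_p(1)$. This is (4), because under (IND) the slope part of $H^{-1}x$ is $H_w^{-1}w$.

**Part 2.** First let $\lambda=1$. The intercept equation in (3) reads

$$(\hat h_n/n)\sqrt n\,\hat a=\mathbb G_ne-R_n-P_n[w\hat I]^\top\sqrt n\,\hat\gamma.$$

By (9) and $\mathrm Ew=0$, the last term is $o_p(1)$. Also by (9), $R_n=o_p(\sqrt n)$. Multiplying by $n/\hat h_n=1+O_p(n^{-1/2})$ gives (5).

Now let $\lambda<1$. Put $\Psi(a,\gamma,s)=(P[r_bI_\theta],\,PI_\theta-\lambda)^\top$, which vanishes at $(0,0,q)$. By (3) and the UCLT for bounded classes,

$$\sqrt n\,\Psi(\hat a,\hat\gamma,\hat s)=\big(-\mathbb G_n[eI_0],\ \Lambda_n-\mathbb G_nI_0\big)^\top+o_p(1)=O_p(1).\tag{11}$$

The components of $\Psi$ are the expectations, at $u=a+w^\top\gamma$, of

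$$\int_{u-s}^{u+s}(t-u)f(t)\,dt\qquad\text{and}\qquad\int_{u-s}^{u+s}f(t)\,dt-\lambda.$$

These functions have bounded continuous derivatives in $(u,s)$ for bounded $s$, so $\Psi$ is differentiable. At $(0,0,q)$, its derivative in $\gamma$ vanishes because $\mathrm Ew=0$. Its derivative in $(a,s)$ is

$$\Gamma=\begin{pmatrix}-\kappa&q(f_+-f_-)\\ f_+-f_-&f_++f_-\end{pmatrix},\qquad\det\Gamma=-\kappa_1(f_++f_-)\ne0,$$

where $\kappa_1\ge\kappa>0$ by Lemma 2.

Since $\sqrt n\,\hat\gamma=O_p(1)$, the left side of (11) equals $\{\Gamma+o_p(1)\}\sqrt n(\hat a,\hat s-q)^\top+o_p(1)$. Hence $\sqrt n(\hat a,\hat s-q)=O_p(1)$. Multiplying (11) by the row vector $(-1,c)$, for which $(-1,c)\Gamma=(\kappa_1,0)$, gives (5). □

*Proof of Theorem 4:* Apply Theorem 3 to $\hat h_n$ and to $[\lambda n]$, and subtract. The terms containing $\mathbb G_n$ cancel. For the sequence $[\lambda n]$, we have $\Lambda_n\to0$, and $R_n=0$ if $\lambda=1$. Under (IND), the first coordinate of $\hat b$ is $\hat a-(\mathrm Ez)^\top\hat\gamma$, so (5) gives the stated first coordinate of $D_n$. Finally, if $\lambda=1$ and the errors are bounded, then $|R_n|\le|\Lambda_n|\operatorname{ess\,sup}|e|=O_p(1)$. □

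*Remark.* For $\lambda<1$, the continuity and the bound in B3(a) are needed only within some fixed distance $\delta$ of $\pm q$. On the event $|x^\top b|\le\delta/2$, and for $|s-q|\le\delta/2$, the calculation leading to (8) uses them only there. The complementary event contributes to $P\varphi_\theta$ at most $s\,\mathrm E[\|x\|\mathbf 1\{2\|x\|\|b\|>\delta\}]=o(\|b\|)$ in norm.
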